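# The average error of Fisher's linear discriminant in randomly projected data spaces, to within a factor 1 + o(1)

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Fisher's Linear Discriminant learned from a Gaussian random projection of the training set. Durrant and Kabán gave an upper bound on its estimated error, averaged over the projection, for sub-Gaussian classes whose means are not 'flipped' across the decision boundary. We determine the true average error, for any distribution of the query point and any model covariance, with flipping included. An exact finite-sample identity compares it with a margin loss $\mathcal B$ of two ridge discriminants in the data space. The ratio of the two is $1+O(\sqrt{\log(e/\mathcal B)/\nu})$ down to errors exponentially small in $\nu$, an effective number of projections. The implied constant is absolute. At every error level the ratio also lies between $1/\kappa$ and $\kappa$, where $\kappa$ is the condition number of the model covariance. The flip probability for a non-spherical model is a special case.

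## 1. Introduction

Random projection is a cheap way of making high dimensional data manageable, and it is natural to ask how much accuracy a classifier loses by it. For Fisher's Linear Discriminant (FLD), Durrant and Kabán [1, 2] proved bounds on the average error that decay exponentially in the projection dimension $k$. These bounds use only extreme eigenvalues of the covariances, and they become trivial as the data dimension $d$ grows. They also assume that the projection does not move a class mean across the decision boundary. This assumption is removed in [1] only for a spherical model covariance.

Later work has gone in three directions. Kabán and Durrant [3] and Kabán [4] replaced $d$ by an effective dimension; the upper bounds in [4] allow for a misspecified covariance and rest on the extreme eigenvalues of the projected covariance. The spherical flip probability was used in [5, 6] to give distribution-free bounds for empirical risk minimisers. Finally, random matrix theory gives the limiting error for Gaussian classes when $k$ and $d$ grow proportionally, for one projection [7] and for ensembles [8]. Such limits reflect the fact that projection acts, to first order, as ridge regularisation [9, 10]. Their accuracy is additive, so they do not determine the size of a small error.

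Here we find the average error to *relative* accuracy, at finite $k$ and $d$, with no model for the classes and no restriction on the condition number. To our knowledge no earlier result does this for a non-spherical model.

Several of our tools come from elsewhere. Writing inverse determinants as Gaussian integrals, and then integrating over a Gram matrix, is standard in random matrix theory [11]. Related integrals give the law of off-diagonal resolvent entries in scattering theory [12]. Our integration by parts is the finite-dimensional form of Malliavin's. For *complex* projections, exact formulae are known for the mean of the projected inverse [13] and for the law of a related quadratic form [14].

### 1.1. The supervised learning problem

A training set in $\mathbb R^d\times\{0,1\}$ provides estimated class means $\hat\mu_0\ne\hat\mu_1$ and a positive semi-definite model covariance $S=\hat\Sigma$. We condition on the training set throughout. The matrix $S$ may be singular, as the pooled sample covariance is when there are fewer observations than dimensions. Performance is measured by the $(0,1)$-loss on a query $(x_q,y_q)$.

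### 1.2. Fisher's Linear Discriminant

Put
$$m=\hat\mu_1-\hat\mu_0,\qquad z=(2y_q-1)\Big(x_q-\frac{\hat\mu_0+\hat\mu_1}{2}\Big),\qquad G_a=(S+aI)^{-1}.$$
Ties aside, FLD errs when $z^TS^{-1}m<0$, and FLD with ridge parameter $a$ errs when $z^TG_am<0$. Our only assumption on the query distribution is $\Pr[z=0]=0$.

### 1.3. Random Projection

Let $R$ be a $k\times d$ matrix of i.i.d. $\mathcal N(0,1)$ entries, independent of the query. The choice of variance has no effect. The projected classifier uses the means $R\hat\mu_y$ and the covariance $RSR^T$, so its signed score is $z^THm$, where
$$H=R^T(RSR^T)^{-1}R.$$
We shall see that ties have probability zero. The average error is therefore
$$\mathcal E=\Pr_{R,z}[z^THm<0].$$

**Table 1: Notation**

| Meaning | Symbol |
|---|---|
| Eigenvalues of $S$ | $s_1\ge\dots\ge s_d$ |
| Condition number $s_1/s_d$ | $\kappa$ |
| Elementary symmetric polynomial of degree $k$ | $e_k$ |
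| True prior and mean of class $y$ | $\pi_y,\ \mu_y$ |
| Positive absolute constants, which may change between lines | $C,\ c$ |

## 2. Results

Assume $2\le k\le\operatorname{rank}S-2$. Define $\lambda>0$ and the *effective number of projections* $\nu$ by
$$p_j=\frac{s_j}{s_j+\lambda},\qquad \sum_jp_j=k,\qquad \nu=\sum_jp_j(1-p_j).$$
This $\lambda$ is the implicit ridge parameter of [9, 10]. For spherical $S$ we have $\nu=k(1-k/d)$.

Independently of the query, draw two ridge parameters $0<a<b$ from the density proportional to
$$\frac{(b-a)\,(ab)^{(d-k-3)/2}}{\sqrt{\det(S+aI)\det(S+bI)}}.\tag{2.1}$$
This is integrable for the stated range of $k$. Define the margin
$$M_{a,b}(z)=\frac{z^T(G_a+G_b)m}{\sqrt{z^T(G_a-G_b)z\;\cdot\;m^T(G_a-G_b)m}}.$$
Let $\Psi(u)=\frac1\pi\arccos u$ on $[-1,1]$, with $\Psi=1$ to the left of this interval and $\Psi=0$ to the right. Set
$$\mathcal B=\mathrm E_{a,b,z}\,\Psi\big(M_{a,b}(z)\big).\tag{2.2}$$

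**Theorem 2.1.** *Let $2\le k\le\operatorname{rank}S-2$. For every query distribution, $\mathcal E=0$ if and only if $\mathcal B=0$. Otherwise the following hold.*

*(i) With an absolute constant $C$,*
$$\Big|\frac{\mathcal E}{\mathcal B}-1\Big|\le C\sqrt{\frac{\log(e/\mathcal B)}{\nu}}\;\mathcal B^{-C/\nu}.$$

*(ii) If $S$ is invertible, then $\kappa^{-1}\mathcal B\le\mathcal E\le\kappa\,\mathcal B$.*

#### 2.0.1. Remark

By (i), $\mathcal E/\mathcal B\to1$ along any sequence of problems with $\log(e/\mathcal B)=o(\nu)$. The dimension, the spectrum and the class distributions may all vary along the sequence. Part (i) remains an upper bound on $\mathcal E$ for smaller errors. Part (ii) is two-sided at every error level, and gives $\mathcal E=\mathcal B$ for spherical $S$.

### 2.1. Structure of paper

Section 2.2 writes $\mathcal B$ as the probability that a score built in the data space is negative. Section 2.3 relates this score to the projected score by an exact identity, which involves derivatives of a test function. Section 2.4 removes the derivatives, obtains an exact formula for $\mathcal E$, and deduces Theorem 2.1. We then compare with earlier bounds, and treat mean flipping and sub-Gaussian classes. Two elementary estimates are proved in the appendix.

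By rotation invariance we take $S$ diagonal. We assume that $S$ is invertible until the end of the proof of part (i).

### 2.2. A two-ridge score in the data space

Let $\theta$ be an independent uniform angle. Put $\rho=(b-a)/2$ and
$$t=(t_0,t_1,t_2)=\big(\tfrac{a+b}2,\ \rho\cos\theta,\ \rho\sin\theta\big),\qquad 
\Lambda=\begin{pmatrix}t_0-t_1&-t_2\\-t_2&t_0+t_1\end{pmatrix}.$$
The eigenvalues of $\Lambda$ are $a$ and $b$. Since $dt\propto(b-a)\,da\,db\,d\theta$, the density of $\Lambda$ on the positive definite cone is
$$\varphi(\Lambda)\propto(\det\Lambda)^{(d-k-3)/2}\prod_j(\det K_j)^{1/2},\qquad K_j=(s_jI_2+\Lambda)^{-1}.\tag{2.3}$$
For fixed $z\neq 0$, let $\Gamma=G_aG_b$, whose diagonal entries are $\det K_j$. Define
$$\gamma=\sqrt{m^T\Gamma m\cdot z^T\Gamma z},\qquad \eta=\Big(\frac{z^T\Gamma z}{m^T\Gamma m}\Big)^{1/4},\qquad 
\sigma(\Lambda)=\tfrac12\sum_jm_jz_j\operatorname{tr}K_j+t_1\gamma .$$
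As $G_a-G_b=2\rho\Gamma$, we have
$$\sigma=\tfrac12z^T(G_a+G_b)m+\tfrac12\cos\theta\,\sqrt{z^T(G_a-G_b)z\cdot m^T(G_a-G_b)m}.\tag{2.4}$$
Integrating over $\theta$ shows that $\sigma$ has no atoms and that $\mathcal B=\Pr_{\Lambda,z}[\sigma<0]$.

Both ridge parameters are close to $\lambda$ when $\nu$ is large. To state this, put
$$\omega=\max(b/\lambda,\lambda/a)\ge1,\qquad \zeta=\log\omega,\qquad \Theta=\min(\zeta^2,\zeta).$$

**Lemma 2.2** (Concentration of the ridge parameters). *If $\nu\ge24$, then $\mathrm E\,e^{\nu\Theta/12}\le C$.*

The proof is in appendix A.1.

### 2.3. The law of the score in the projected space

Let $\mathcal I$ be a random $k$-subset of $\{1,\dots,d\}$, drawn with probability proportional to $\prod_{j\in\mathcal I}s_j$. This is rejective sampling [15]. Write $P_{jl}=\Pr[j,l\in\mathcal I]$.

For symmetric $2\times2$ matrices put $[X,Y]=\operatorname{tr}X\operatorname{tr}Y-\operatorname{tr}XY$. With $\mathbf e_\pm=(1,\pm\mathrm i)^T$, define
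$$q_j=\eta\,m_j\mathbf e_++\eta^{-1}z_j\mathbf e_-,\qquad N_j=\tfrac12K_jq_jq_j^TK_j .$$
Transposes involve no conjugation. Define real functions $W_0,W_1,W_2$ of $\Lambda$ by
$$W_0+\xi W_1+\xi^2W_2=\det\Lambda\cdot\operatorname{Re}\sum_{j<l}P_{jl}\,[K_j+\xi N_j,\ K_l+\xi N_l],\qquad\xi\in\mathbb R.\tag{2.5}$$

**Lemma 2.3** (Exact identities). *Fix $z\ne0$.*

*(a) If the law of $R$ is reweighted in proportion to $1/\det(RSR^T)$, then $z^THm$ has the law of $\sigma$.*

*(b) Under the original law of $R$, for every smooth $f$,*
$$\mathrm E_Rf(z^THm)=\frac{\mathrm E_\Lambda[W_0f(\sigma)+W_1f'(\sigma)+W_2f''(\sigma)]}{\mathrm E_\Lambda W_0}.$$

*Proof.* Let $Q$ be a real $d\times2$ matrix with rows $Q_j^T$. The Gaussian Fourier transform gives
$$\frac{e^{-\frac12\operatorname{tr}Q^THQ}}{\det(RSR^T)}=(2\pi)^{-k}\int_{\mathbb R^{k\times2}}\prod_je^{-\frac12s_j\|Z_j\|^2+\mathrm iZ_j^TQ_j}\,dY,\tag{2.6}$$
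where $Z_j^T$ is row $j$ of $Z=R^TY$. We take the expectation of (2.6) twice: as it stands, and after multiplication by $\det(RSR^T)$. Fubini's theorem applies, since the absolute integrals are $\mathrm E\det(RSR^T)^{-1}<\infty$ and $1$ respectively.

Fix $Y$ of rank two and put $\Lambda=(Y^TY)^{-1}$. The $Z_j$ are independent $\mathcal N(0,\Lambda^{-1})$ vectors. Completing the square gives
$$\mathrm E\,e^{-\frac12s_j\|Z_j\|^2+\mathrm iZ_j^TQ_j}=(\det\Lambda\det K_j)^{1/2}e^{-\frac12Q_j^TK_jQ_j}.$$
Inserting $Z_jZ_j^T$ in this expectation multiplies the result by
$$T_j=K_j-K_jQ_jQ_j^TK_j.$$
The image of $dY$ under $Y\mapsto X=Y^TY$ is a multiple of $(\det X)^{(k-3)/2}dX$ ([16], Theorem 2.1.14). In terms of $\Lambda$ this is $(\det\Lambda)^{-(k+3)/2}d\Lambda$, which produces the density (2.3). Writing $\widetilde{\mathrm E}$ for the reweighted expectation, we obtain
$$\widetilde{\mathrm E}\,e^{-\frac12\operatorname{tr}Q^THQ}=\mathrm E_\Lambda\,e^{-\frac12\sum_jQ_j^TK_jQ_j}.\tag{2.7}$$

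For the second expectation, rotate $\mathbb R^k$ so that the first two rows of $R$ are the columns of $Z\Lambda^{1/2}$. The other rows are standard Gaussian and independent of $Z$. A $k\times k$ matrix with two fixed rows and $k-2$ Gaussian rows has mean squared determinant $(k-2)!$ times the Gram determinant of the fixed rows. Two applications of the Cauchy–Binet formula therefore give
$$\mathrm E[\det(RSR^T)\mid Z]=(k-2)!\,e_k(s)\det\Lambda\sum_{j<l}P_{jl}\det(Z_j,Z_l)^2.$$
Since $\det(Z_j,Z_l)^2=[Z_jZ_j^T,Z_lZ_l^T]$, it follows that
$$\mathrm E\,e^{-\frac12\operatorname{tr}Q^THQ}=\frac1{\mathrm EW_0}\,\mathrm E_\Lambda\Big[e^{-\frac12\sum_jQ_j^TK_jQ_j}\det\Lambda\sum_{j<l}P_{jl}[T_j,T_l]\Big].\tag{2.8}$$
The constant is found by setting $Q=0$.

The matrices $H$ and $K_j$ are bounded. So is $\det\Lambda\,[T_j,T_l]$, locally uniformly in complex $Q$: in an eigenbasis of $\Lambda$, each term of $[T_j,T_l]$ is at most a multiple of $(s_d+a)^{-1}(s_d+b)^{-1}$. Both sides of (2.7) and (2.8) are thus entire in $Q$, and the identities hold for complex $Q$.

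Take $Q_j=\tau(u\,m_j\mathbf e_++u^{-1}z_j\mathbf e_-)$ with $\tau,u\in\mathbb C$ and $u\ne0$. Because $\mathbf e_\pm^T\mathbf e_\pm=0$ and $\mathbf e_+^T\mathbf e_-=2$, we have
$$\operatorname{tr}Q^THQ=4\tau^2z^THm.$$
In the integrands on the right, conjugating $\Lambda$ by a rotation has the same effect as multiplying $u$ by the corresponding unit complex number. For fixed $(a,b)$, the average over $\theta$ is therefore a circle average of a function holomorphic in $u\ne0$. By Cauchy's theorem it does not depend on $u$.

We may consequently choose $u$ separately for each $(a,b)$. We choose $u=\eta$, which is bounded above and away from zero because $S$ is invertible. Now
$$\mathbf e_+^TK_j\mathbf e_-=\operatorname{tr}K_j,\qquad \mathbf e_\pm^TK_j\mathbf e_\pm=2(t_1\pm\mathrm it_2)\det K_j,\qquad \eta^2m^T\Gamma m=\eta^{-2}z^T\Gamma z=\gamma.$$
The terms in $t_2$ cancel, and $\sum_jQ_j^TK_jQ_j=4\tau^2\sigma$.

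Put $\xi=-2\tau^2$. Then (2.7) reads $\widetilde{\mathrm E}e^{\xi z^THm}=\mathrm Ee^{\xi\sigma}$, which proves (a). Also $T_j=K_j+\xi N_j$, so the real part of (2.8) gives (b) for $f(x)=e^{\xi x}$ with $\xi$ real. Comparing powers of $\xi$ gives (b) for polynomials. All the variables involved are bounded, so approximation in $C^2$ completes the proof. □

### 2.4. Bound on two-class FLD in the projected space

Positive rescalings of $S$, $m$ and $z$ change neither $\mathcal E$ nor $\mathcal B$. For part (i) we therefore normalise so that
$$\lambda=1,\qquad\|G_1m\|=\|G_1z\|=1.$$
In particular $1-p_j=(1+s_j)^{-1}$.

For a smooth function $F$ of $t$, write $F=\mathcal O(A)$ if $\|\partial^\alpha F\|\le C_\alpha\omega^{C_\alpha}A$ for every multi-index $\alpha$, with constants depending only on $\alpha$. Such bounds can be added and multiplied. If $F=\mathcal O(1)$ and $F\ge c\omega^{-C}$, then every fixed real power of $F$ is $\mathcal O(1)$.

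We have $\Lambda,\Lambda^{-1}=\mathcal O(1)$. The eigenvalues of $K_j$ lie between $(1-p_j)/\omega$ and $\omega(1-p_j)$, and $\partial K_j=-K_j(\partial\Lambda)K_j$. Hence
$$K_j=\mathcal O(1-p_j),\qquad\nabla K_j=\mathcal O\big((1-p_j)^2\big).$$
So $m^T\Gamma m$ and $z^T\Gamma z$ are $\mathcal O(1)$, and both are at least $\omega^{-2}$. It follows that
$$\gamma,\ \eta,\ \eta^{-1},\ \nabla\sigma=\mathcal O(1),\qquad N_j=\mathcal O(n_j),\tag{2.9}$$
where $n_j=(1-p_j)^2(m_j^2+z_j^2)$ and $\sum_jn_j=2$.

**Lemma 2.4** (The score has no critical points). *Everywhere on the cone, $\|\nabla\sigma\|\ge\frac12\omega^{-6}$.*

*Proof.* By continuity we may assume $\rho>0$. The angular derivative is $\rho^{-1}\partial_\theta\sigma=-\gamma\sin\theta$, and $\gamma\ge\omega^{-2}$. This settles the case $|\sin\theta|\ge\frac12\omega^{-4}$.

Otherwise, let $U_a=\eta^2\|G_am\|^2+\eta^{-2}\|G_az\|^2$, and define $U_b$ likewise. Then $2\omega^{-2}\le U_b\le U_a\le\omega^4U_b$. Differentiating (2.4) with $a=t_0-\rho$ and $b=t_0+\rho$ gives
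$$\partial_\rho\sigma=\tfrac12z^T(G_a^2-G_b^2)m+\tfrac14(U_a+U_b)\cos\theta .$$
Since $G_a^2-G_b^2$ is positive definite, the first term is at most $\frac14(U_a-U_b)$ in absolute value. Using $|\cos\theta|\ge1-|\sin\theta|$, we find
$$|\partial_\rho\sigma|\ge\tfrac12\big(U_b-|\sin\theta|\,U_a\big)\ge\tfrac14U_b\ge\tfrac12\omega^{-2}.\qquad\square$$

We can now define
$$\mathbf v=\frac{\nabla\sigma}{\|\nabla\sigma\|^2},\qquad \mathcal DF=-\frac{\operatorname{div}(\varphi F\mathbf v)}{\varphi},\qquad L=\frac{W_0+\mathcal DW_1+\mathcal D^2W_2}{\mathrm EW_0}.$$

**Theorem 2.5** (Exact error). *There is an absolute constant $\nu_0$ with the following property. If $S$ is invertible and $\nu\ge\nu_0$, then $\mathrm E_Rf(z^THm)=\mathrm E_\Lambda[Lf(\sigma)]$ for every $z\neq0$ and every bounded measurable $f$. In particular*
$$\mathcal E=\mathrm E_{\Lambda,z}\big[L\,\mathbf 1\{\sigma<0\}\big].$$
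*Moreover, for all $\Lambda$, $m$ and $z$,*
$$|L-1|\le C\omega^C(\zeta+\nu^{-1/2}).\tag{2.10}$$

*Proof.* We first bound the weights. Let $\Xi=\sum_{j\in\mathcal I}(1-p_j)$ and $\nu'=\mathrm E\,\Xi$. Since $|\mathcal I|=\sum_jp_j$, we also have $\Xi=\sum_{j\notin\mathcal I}p_j$. Adding the two expressions gives $2\Xi\ge\sum_j\min(p_j,1-p_j)\ge\nu$. Hence $\nu'\ge\nu/2$.

By (2.5),
$$W_0=\sum_{j\ne l}P_{jl}\,\frac a{s_j+a}\,\frac b{s_l+b}.$$
For $\nu\ge4$, its value $w_0$ at $a=b=1$ satisfies
$$w_0\ge\mathrm E[\Xi^2-\Xi]\ge\nu'^2-\nu'\ge\nu'^2/2.$$
Comparing term by term gives $\omega^{-2}\le W_0/w_0\le\omega^2$. Next, $\sum_{l\ne j}P_{jl}(1-p_l)\le\nu'$ for each $j$, so (2.9) gives $W_1=\mathcal O(\nu')$ and $W_2=\mathcal O(1)$. Therefore
$$|W_0/w_0-1|\le2\omega^2\zeta,\qquad W_1/w_0=\mathcal O(\nu^{-1}),\qquad W_2/w_0=\mathcal O(\nu^{-2}).\tag{2.11}$$

We turn to $\mathcal D$. Lemma 2.4 and (2.9) give $\mathbf v=\mathcal O(1)$. Since $d-k=\sum_j(1-p_j)$, the matrix gradient of $\log\varphi$ is
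$$\frac{d-k-3}2\Lambda^{-1}-\frac12\sum_jK_j=-\frac32\Lambda^{-1}+\frac12(\Lambda^{-1}-I_2)\sum_jp_jK_j .$$
Here $\sum_jp_jK_j=\mathcal O(\nu)$ and $\|\Lambda^{-1}-I_2\|\le\omega\zeta$. Thus
$$\|\nabla\log\varphi\|\le C\omega^C(1+\nu\zeta),\qquad\|\nabla^2\log\varphi\|\le C\omega^C\nu.$$
We have $\mathcal DF=-\operatorname{div}(F\mathbf v)-F\,\mathbf v\cdot\nabla\log\varphi$. For $F=\mathcal O(1)$ this yields
$$|\mathcal DF|\le C\omega^C(1+\nu\zeta),\qquad|\mathcal D^2F|\le C\omega^C(\nu+\nu^2\zeta^2).$$
Together with (2.11) and $\zeta\le\omega$, we obtain
$$\Big|\frac{W_0+\mathcal DW_1+\mathcal D^2W_2}{w_0}-1\Big|\le C\omega^C(\zeta+\nu^{-1}).$$
Lemma 2.2 and (2.11) give $|\mathrm EW_0/w_0-1|\le C\nu^{-1/2}$. This proves (2.10) once $\nu_0$ is large enough.

Finally, $\mathbf v\cdot\nabla(f\circ\sigma)=f'(\sigma)$. Integration by parts gives
$$\mathrm E[Ff'(\sigma)]=\mathrm E[(\mathcal DF)f(\sigma)]$$
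for smooth $f$ and $F\in\{W_1,W_2,\mathcal DW_2\}$. To see that there is no boundary term, insert a smooth cutoff $\chi(\operatorname{tr}(\Lambda+\Lambda^{-1})/n)$, which has compact support in the cone and gradient at most $C\omega^2/n$. Then let $n\to\infty$. Dominated convergence applies, because Lemma 2.2 gives $\mathrm E\,\omega^C<\infty$ for $\nu\ge\nu_0$.

Lemma 2.3(b) now gives the claimed identity for smooth $f$. Both sides are integrals of $f$ against finite signed measures, so it holds for all bounded measurable $f$. □

*Proof of Theorem 2.1(i).* The reweighted law in Lemma 2.3(a) has the same null sets as the original law. So ties have probability zero, and $\mathcal E$ and $\mathcal B$ vanish together.

If $\nu<\nu_0$, then taking $C\ge\nu_0$ makes the asserted bound on $|\mathcal E-\mathcal B|$ at least $1$. Assume then that $\nu\ge\nu_0$. Let $A$ be the event $\{\sigma<0\}$ in the space of $(\Lambda,z)$, so that $\Pr A=\mathcal B$. We have $\zeta\le1+\Theta$ and $\zeta\le2\sqrt\Theta\,e^\Theta$. Theorem 2.5 therefore gives, with an absolute constant $C_1$,
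$$|\mathcal E/\mathcal B-1|\le\mathrm E\big[|L-1|\mid A\big]\le C_1\,\mathrm E\big[(\sqrt\Theta+\nu^{-1/2})e^{C_1\Theta}\mid A\big].$$
By Lemma 2.2, $\mathrm E[e^{\nu\Theta/12}\mid A]\le C/\mathcal B$. Enlarge $\nu_0$ so that $\nu_0\ge24C_1$. Jensen's inequality then gives
$$\mathrm E[\Theta\mid A]\le\frac{12\log(C/\mathcal B)}\nu,\qquad\mathrm E[e^{2C_1\Theta}\mid A]\le(C/\mathcal B)^{24C_1/\nu}.$$
The Cauchy–Schwarz inequality proves (i) for invertible $S$.

For singular $S$, apply this to $S+\epsilon I$ and let $\epsilon\downarrow0$. The weight $1/\det(RSR^T)$ and the unnormalised density (2.1) increase to their limits, which are integrable because $\operatorname{rank}S\ge k+2$. Both scores converge almost surely. So Lemma 2.3(a) holds for $S$ too, and neither limiting score has an atom. Hence $\mathcal E$ and $\mathcal B$ converge, as does $\nu$, and the inequality passes to the limit. □

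*Proof of Theorem 2.1(ii).* Let $V$ be the row space of $R$, and let $\delta$ be the determinant of the compression of $S$ to $V$. The vector $w=Hm$ is the unique $w\in V$ for which $r=m-Sw$ is orthogonal to $V$. Put $\ell(w)=\Pr_z[z^Tw<0]$.

We have $\det(RSR^T)=\delta\det(RR^T)$, and $RR^T$ is independent of $V$. By Lemma 2.3(a),
$$\mathcal E=\mathrm E\,\ell(w),\qquad\mathcal B=\frac{\mathrm E[\ell(w)/\delta]}{\mathrm E[1/\delta]}.\tag{2.12}$$

For nonzero orthogonal $w$ and $r$, let $g(w,r)$ be the mean of $\delta$ over a uniform $k$-dimensional subspace that contains $w$ and is orthogonal to $r$. We claim that for bounded measurable $f$,
$$\mathrm Ef(w)=\mathrm E\big[f(w)\,g(w,r)/\delta\big].\tag{2.13}$$

To prove this we let $m$ vary. Give triples $(V,w,r)$ the measure under which $V$ is uniform and $(w,r)$ has Lebesgue measure on $V\times V^\perp$. After multiplication by $e^{-\|w\|^2-\|r\|^2}$ this measure is finite and invariant under orthogonal maps. So, given $(w,r)$, the subspace $V$ is uniform among those just described. Consequently
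$$\int F(w,r)\,\delta=\int F(w,r)\,g(w,r)\qquad\text{for all }F\ge0.$$

For fixed $V$, the map $(w,r)\mapsto m=Sw+r$ is block triangular with determinant $\delta$. Take $F=\chi(Sw+r)f(w)$, with $\chi\ge0$ arbitrary and $f\geq 0$ bounded and continuous. Changing variables proves (2.13) for almost every $m$.

Both sides of (2.13) are continuous in $m\ne0$ by dominated convergence. Indeed, $g$ is bounded and continuous, $\delta\ge s_d^k$, and $w,r\ne0$ almost surely. So (2.13) holds for every $m\ne0$, and it extends to bounded measurable $f$.

Taking $f=\ell$ and $f=1$ gives
$$\mathcal E=\frac{\mathrm E[\ell\,g/\delta]}{\mathrm E[g/\delta]}.$$
Lemma A.1 in the appendix shows that $\sup g\le\kappa\inf g$. Comparison with (2.12) finishes the proof. □

### 2.5. Relation to theorem 2.1 in [1]

The theorem in [1] concerns sub-Gaussian classes with covariances $\Sigma_y$. It bounds the *estimated* error, in which the true means are replaced by $\hat\mu_y$, by
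$$\sum_y\pi_y\Big(1+\frac{\|m\|^2}{4d\,s_1\lambda_{\max}(\Sigma_yS^{-1})}\Big)^{-k/2}.\tag{2.14}$$
The estimated error is $\mathcal E$ for one particular query distribution, so Theorem 2.1 covers it as well as the true error. Since our estimate is two-sided, no valid upper bound can be smaller than $\mathcal B$ by more than the stated factors.

An example shows the size of the gain. Let class $y$ be $\mathcal N(\hat\mu_y,S)$, with $s_j=j^{-2}$ and $m_j=\varepsilon/j$. First let $d\to\infty$. Then let $k\to\infty$, with $\varepsilon\to0$ and $k\varepsilon^2\to\infty$. We claim that
$$\mathcal E\sim\sqrt{\frac2{\pi k\varepsilon^2}}\,\Big(1+\frac{\varepsilon^2}8\Big)^{-k}.\tag{2.15}$$

Here $\ell(w)=\Phi(-\frac12\sqrt{m^THm})$, where $\Phi$ is the Gaussian distribution function. By (2.12) and Lemma 2.3(a), $\mathcal B=\mathrm E\,\Phi(-\frac12\sqrt\sigma)$, with $\sigma$ evaluated at $z=m$. For $v=\pi/\sqrt a$, Euler's product gives
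$$\det(I+S/a)=\frac{\sinh v}v,\qquad\varepsilon^{-2}m^TG_am=\operatorname{tr}SG_a=\frac{v\coth v-1}2 .$$
Since $\nu=-a\,\partial_a\operatorname{tr}SG_a$ at $a=\lambda$, we get $\nu\sim k/2$. In the variables $v_1=\pi/\sqrt a$ and $v_2=\pi/\sqrt b$, the density (2.1) is proportional to
$$(v_1+v_2)\,|v_1-v_2|\prod_{j=1}^2v_j^{k-3/2}e^{-v_j/2}(1-e^{-2v_j})^{-1/2}.$$

The region $\min v_j\le\sqrt k$ has mass at most $k^{-ck}$ for large $k$, and is negligible. Elsewhere, replacing $1-e^{-2v_j}$ and $\coth v_j$ by $1$ changes $\mathcal B$ by a factor $1+o(1)$. What remains is the eigenvalue density of a $2\times2$ Wishart matrix with $2k$ degrees of freedom, weighted by its trace.

By (2.4), $\sigma$ then equals $\varepsilon^2(X-1)/2$, where $X$ is a diagonal entry of that matrix. Thus $X$ is an equal mixture of $\chi^2_{2k}$ and $\chi^2_{2k+2}$. Mills' ratio and the $\chi^2$ moment generating function give (2.15) for $\mathcal B$. Since $\log(e/\mathcal B)=o(k)$, Theorem 2.1(i) transfers it to $\mathcal E$.

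In this example (2.14) tends to $1$. Replacing $m^THm$ by $\|Rm\|^2/\lambda_{\max}(RSR^T)$ also gives a trivial bound, however well that eigenvalue is estimated, because this ratio tends to zero in probability. Replacing $H$ by its first-order equivalent $G_\lambda$ gives $\Phi(-\varepsilon\sqrt k/2)$. When $k\varepsilon^4\to\infty$, that is too small by the unbounded factor $\exp((1+o(1))k\varepsilon^4/128)$.

### 2.6. The mean flipping problem

Let $\bar z_y=(2y-1)\big(\mu_y-\frac12(\hat\mu_0+\hat\mu_1)\big)$. The no-flip condition of [1] is $\alpha_y^R=2\bar z_y^THm>0$. The probability that it fails is computed there for spherical $S$, and the general case is left unresolved. Taking the law of $z$ to be a point mass gives the following.

**Corollary 2.6** (Flip probability). *If $\bar z_y\ne0$, then Theorems 2.1 and 2.5 hold with*
$$\mathcal E=\Pr_R[\alpha_y^R\le0],\qquad\mathcal B=\mathrm E_{a,b}\Psi\big(M_{a,b}(\bar z_y)\big).$$

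For spherical $S$ the margin depends on $m$ and $\bar z_y$ only through the angle between them. In general it depends on their position relative to the eigenvectors of $S$.

### 2.7. Corollary for sub-Gaussian classes

Under the distributional assumptions of [1], $\mathcal B$ can be bounded using only the true means and the matrices $\Sigma_y$. No condition on flipping is needed.

**Corollary 2.7.** *Suppose that $\mathrm E[e^{u^T(x_q-\mu_y)}\mid y_q=y]\le e^{u^T\Sigma_yu/2}$ for all $u$, with $\Sigma_y$ positive definite. Put $h=(G_a+G_b)m$ and $D=\big(m^T(G_a-G_b)m\big)(G_a-G_b)$. Then*
$$\mathcal B\le2\sum_y\pi_y\,\mathrm E_{a,b}\,e^{-\beta_y^2/2},\qquad
\beta_y=\frac{\big(\bar z_y^Th-\sqrt{\bar z_y^TD\bar z_y}-\sqrt{\operatorname{tr}D\Sigma_y}\big)_+}{\sqrt{h^T\Sigma_yh}+\sqrt{\lambda_{\max}(D\Sigma_y)}}.$$

*Proof.* Fix $a$, $b$ and $y$, and write $z=\bar z_y+\xi$. We may assume $\beta_y>0$. By the Chernoff bound and Lemma A.2, each of the inequalities
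$$\xi^Th\ge-\beta_y\sqrt{h^T\Sigma_yh},\qquad\sqrt{\xi^TD\xi}\le\sqrt{\operatorname{tr}D\Sigma_y}+\beta_y\sqrt{\lambda_{\max}(D\Sigma_y)}$$
fails with probability at most $e^{-\beta_y^2/2}$. When both hold, the triangle inequality gives $z^Th\ge\sqrt{z^TDz}$, so $\Psi(M_{a,b}(z))=0$. □

## 3. Discussion and future work

One ridge parameter describes the typical effect of random projection on FLD. Two random ridge parameters describe the rare projections as well, accurately enough to give the average error with its leading constant. Their law depends only on $k$ and the spectrum of the model covariance. The classes enter only through a margin loss, so misspecification, heavy tails and flipping need no separate treatment.

Some questions remain. We have not computed the constant in Theorem 2.1(i), nor shown that its rate is optimal. When $\mathcal B<e^{-c\nu}$ and $S$ is badly conditioned, we retain the upper bound and, for invertible $S$, the exact formula, but we have no lower bound free of $\kappa$. Finally, the proofs use the rotation invariance of $R$, so sparse or binary projections would need a different argument.

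## References

[1] R.J. Durrant and A. Kabán. A tight bound on the performance of Fisher's linear discriminant in randomly projected data spaces. *Pattern Recognition Letters*, 33, 2012.

[2] R.J. Durrant and A. Kabán. Compressed Fisher linear discriminant analysis: classification of randomly projected data. In *Proc. KDD*, 2010.

[3] A. Kabán and R.J. Durrant. Dimension-adaptive bounds on compressive FLD classification. In *Proc. ALT*, LNAI 8139, pages 294–308, 2013.

[4] A. Kabán. Non-asymptotic analysis of compressive Fisher discriminants in terms of the effective dimension. In *Proc. ACML*, PMLR 45, pages 17–32, 2016.

[5] R.J. Durrant and A. Kabán. Sharp generalization error bounds for randomly-projected classifiers. In *Proc. ICML*, 2013.

[6] A. Kabán and R.J. Durrant. Structure from randomness in halfspace learning with the zero-one loss. *Journal of Artificial Intelligence Research*, 2020.

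[7] K. Elkhalil, A. Kammoun, R. Calderbank, T.Y. Al-Naffouri and M.-S. Alouini. Asymptotic performance of linear discriminant analysis with random projections. In *Proc. ICASSP*, 2019.

[8] L.B. Niyazi, A. Kammoun, H. Dahrouj, M.-S. Alouini and T.Y. Al-Naffouri. Asymptotic analysis of an ensemble of randomly projected linear discriminants. arXiv:2004.08217, 2020.

[9] M. Dereziński, F. Liang, Z. Liao and M.W. Mahoney. Precise expressions for random projections: low-rank approximation and randomized Newton. arXiv:2006.10653, 2020.

[10] D. LeJeune, P. Patil, H. Javadi, R.G. Baraniuk and R.J. Tibshirani. Asymptotics of the sketched pseudoinverse. arXiv:2211.03751, 2022.

[11] Y.V. Fyodorov. Negative moments of characteristic polynomials of random matrices: Ingham–Siegel integral as an alternative to Hubbard–Stratonovich transformation. *Nuclear Physics B*, 621, 2002.

[12] S. Kumar, A. Nock, H.-J. Sommers, T. Guhr et al. Distribution of scattering matrix elements in quantum chaotic scattering. *Physical Review Letters*, 111:030403, 2013.

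[13] T.L. Marzetta, G.H. Tucci and S.H. Simon. A random matrix-theoretic approach to handling singular covariance estimates. arXiv:1010.0601, 2010.

[14] H. Gao, P.J. Smith and M.V. Clark. Theoretical reliability of MMSE linear diversity combining in Rayleigh-fading additive interference channels. *IEEE Transactions on Communications*, 46, 1998.

[15] J. Hájek. Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Annals of Mathematical Statistics*, 35, 1964.

[16] R.J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[17] D. Hsu, S.M. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17(52), 2012.

## Appendix

### A.1. Proof of Lemma 2.2

Take $\lambda=1$, and put $u_1=\log a$ and $u_2=\log b$. Then $\zeta=\max(|u_1|,|u_2|)$. On $u_1<u_2$, the density (2.1) becomes a multiple of
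$$\sinh\Big(\frac{u_2-u_1}2\Big)e^{-(J(u_1)+J(u_2))/2},\qquad J(u)=ku+\log\frac{\det(I+e^{-u}S)}{\det(I+S)}.\tag{A.1}$$
We have $J(0)=J'(0)=0$ and
$$\nu e^{-|u|}\le J''(u)=\sum_j\frac{s_je^u}{(s_j+e^u)^2}\le\nu e^{|u|}.$$

The upper bound shows that $J(u_1),J(u_2)\le e/2$ when $\zeta\le\nu^{-1/2}$. So the integral of (A.1) is at least $c\nu^{-3/2}$.

The lower bound gives
$$J(u)\ge\nu\big(|u|-1+e^{-|u|}\big)\ge\tfrac\nu3\min(u^2,|u|).$$
So (A.1) is at most $e^{-\nu\Theta/6}\sinh\zeta$. For $\nu\ge24$ we conclude that
$$\mathrm E\,e^{\nu\Theta/12}\le C\nu^{3/2}\int_0^\infty\zeta\,\sinh(\zeta)\,e^{-\nu\min(\zeta^2,\zeta)/12}\,d\zeta\le C.\qquad\square$$

### A.2. Auxiliary lemmas

**Lemma A.1** (Mean determinant). *Let $g_0=e_{k-1}(s_2,\dots,s_{d-1})/\binom{d-2}{k-1}$. Then $s_dg_0\le g(w,r)\le s_1g_0$ for all nonzero orthogonal $w$ and $r$.*

*Proof.* Let $T$ be the compression of $S$ to $r^\perp$, with eigenvalues $\tau_1\ge\dots\ge\tau_{d-1}$. Cauchy's interlacing theorem gives $s_j\ge\tau_j\ge s_{j+1}$. Let $T'$ be the compression of $S$ to $\{w,r\}^\perp$.

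Complete $u=w/\|w\|$ to a basis of $r^\perp$ by a uniformly random orthonormal basis of $\{w,r\}^\perp$. In this basis $T$ has $\binom{d-2}{k-1}$ principal minors of order $k$ that involve $u$. Each has mean $g(w,r)$, and their sum is $e_k(T)-e_k(T')$, where $e_k$ is applied to the eigenvalues.

Let $u_j$ be the coordinates of $u$ in an eigenbasis of $T$. Cramer's rule gives
$$\det(I+xT')=\sum_ju_j^2\prod_{l\ne j}(1+x\tau_l).$$
Writing $\tau_{-j}$ for the list with $\tau_j$ deleted, we obtain
$$\binom{d-2}{k-1}g(w,r)=\sum_ju_j^2\big[e_k(\tau)-e_k(\tau_{-j})\big].$$
The bracket is non-increasing in $j$ and equals $\tau_je_{k-1}(\tau_{-j})$. The sum therefore lies between $\tau_{d-1}e_{k-1}(\tau_1,\dots,\tau_{d-2})$ and $\tau_1e_{k-1}(\tau_2,\dots,\tau_{d-1})$. Interlacing completes the proof. □

**Lemma A.2** (Hsu, Kakade and Zhang [17]). *Suppose that $\mathrm Ee^{u^Tx}\le e^{\|u\|^2/2}$ for all $u$, and let $A$ be positive semi-definite. Then for $t>0$,*
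$$\Pr\Big[x^TAx>\operatorname{tr}A+2\sqrt{t\operatorname{tr}A^2}+2t\lambda_{\max}(A)\Big]\le e^{-t}.$$

The threshold is at most $\big(\sqrt{\operatorname{tr}A}+\sqrt{2t\lambda_{\max}(A)}\big)^2$. Corollary 2.7 uses this form, with $x=\Sigma_y^{-1/2}\xi$, $A=\Sigma_y^{1/2}D\Sigma_y^{1/2}$ and $t=\beta_y^2/2$.
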